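# The Capacity of Thresholding and Its Optimal Sensing Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many atoms thresholding can recover on average when both the dictionary and the sensing dictionary may be chosen freely. For $K$ atoms in dimension $d$, with random supports and signs, no pair of dictionaries succeeds beyond the sparsity level $dK/(8(K-d)\log d)$. For subpolynomial redundancy, incoherent tight frames attain this limit, including the constant. We also solve the design problem for a given dictionary at near-linear sparsity, without any coherence assumption. The threshold is set by the *entropy of the linear dependencies* among the atoms, and a convex programme produces a sensing dictionary that reaches it. The usual Frobenius-optimal sensing dictionary reaches it under incoherence, but can otherwise be stuck at $\sqrt d$.**

## I. Introduction

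Thresholding is the cheapest way to look for a sparse representation $y=\mathbf\Phi x$ in a $d\times K$ dictionary. It computes one inner product per atom and keeps the largest ones. These inner products may be taken with the columns $\psi_k$ of a separate *sensing dictionary* $\mathbf\Psi$ [13], an operation known in machine learning as a linear readout. If all $S$-sparse signals are to be recovered, such linear methods meet a bottleneck near $S=\sqrt d$, see [7], [8]. Schnass and Vandergheynst showed that random signs remove it.

**Theorem 1** ([12], Theorem 4)**.** *Let $\langle\psi_k,\varphi_k\rangle=1$ and $\tilde\mu_2^2(S)=\max_{|\Lambda|=S,\,k\notin\Lambda}\sum_{j\in\Lambda}\langle\psi_k,\varphi_j\rangle^2$. For independent random coefficients $\pm1$ on a support of size $S$, thresholding fails with probability less than $2K\exp(-1/(128\tilde\mu_2^2(S)))$.*

For good dictionaries this allows $S$ of order $d/\log K$. It leaves two questions open.

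The first is how far thresholding can go at all. At fixed redundancy Basis Pursuit reaches $S$ proportional to $d$, in random dictionaries [4] and in incoherent tight frames [1]. Could a well designed pair $(\mathbf\Phi,\mathbf\Psi)$ do the same?

The second is which sensing dictionary is best for random supports. This was posed in [12], where the minimiser $\mathbf\Psi_0$ of $\|\mathbf\Psi^\star\mathbf\Phi\|_F$ was adopted as a tractable substitute.

Later work extends the sufficient conditions and the quadratic design to non-uniform supports [11], and gives high-probability guarantees for linear readouts [14]. For Gaussian dictionaries the sufficient condition $d>(8+\varepsilon)S\log(K-S)$ appears in [5]. Sharp thresholds are known when the errors in the inner products come from a prescribed noise model [6].

To our knowledge, none of this yields a sharp converse for arbitrary pairs. The Welch bound [15] shows that the interference between atoms cannot be small in mean square. However, a designer could try to put it into rare events, or to make all errors occur together, and thresholding needs no margin between selected and rejected atoms. We show that these freedoms do not help.

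The answer to the second question is expressed through a quantity that replaces the 2-Babel function. With $p=S/K$, define

$$\ell(u)=\log(1-p+p\cosh u),\qquad h(b)=\sup_u\,(ub-\ell(u)),$$

and $H(b)=\sum_ih(b_i)$ for a vector $b$. For $t>0$ set

$$\begin{aligned}I_k(t)&=\sup_{\psi}\Big(t\langle\psi,\varphi_k\rangle-\sum_{j\ne k}\ell(\langle\psi,\varphi_j\rangle)\Big)\\&=\min\{H(b):\ b_k=0,\ \mathbf\Phi b=t\varphi_k\},\end{aligned}\tag{1}$$

$$Z(t)=\sum_k e^{-I_k(t)}.$$

The equality in (1) is Fenchel duality [10, Theorem 16.3], with $\min\emptyset=\infty$. Thus $I_k(t)$ is the relative entropy needed to bias the other coefficients so that their atoms imitate $t\varphi_k$ on average.

## II. Theoretical Analysis

The matrices $\mathbf\Phi,\mathbf\Psi\in\mathbb R^{d\times K}$ are arbitrary, except that the atoms $\varphi_k$ are nonzero.

| Thresholding with sensing dictionary $\mathbf\Psi$ |
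|---|
| compute: $z=\mathbf\Psi^\star y$ |
| select: the $\lvert\Lambda\rvert$ indices with largest $\lvert z_k\rvert$ |

**Signal Model:** $y=\mathbf\Phi x$, where the $x_j$ are independent, equal to $\pm1$ with probability $p/2$ each and zero otherwise. We assume $0<p\le1/2$. The support is $\Lambda$ and its expected size is $S=pK$.

Thresholding *succeeds* if $\min_{k\in\Lambda}|z_k|>\max_{j\notin\Lambda}|z_j|$. Since the $\psi_k$ can be rescaled, our negative results also cover a separate fixed threshold for each atom. Limits refer to arbitrary sequences of dictionaries.

**Theorem 2.** *Fix $c,\varepsilon>0$, let $d\to\infty$ and $K\ge(1+c)d$, and put*

$$S_\ast=\frac{dK}{8(K-d)\log d}.$$

*a) If $S\ge(1+\varepsilon)S_\ast$, then $\sup_{\mathbf\Phi,\mathbf\Psi}\mathbb P(\text{success})\to0$.*

*b) If $S\le(1-\varepsilon)S_\ast$ and $K=d^{1+o(1)}$, then $\mathbb P(\text{success})\to1$ for every unit norm tight frame $\mathbf\Phi=\mathbf\Psi$ of coherence $o(1/\log d)$.*

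**Theorem 3.** *Let $\mathbf\Phi$ be any dictionary.*

*a) There is a sensing dictionary with $\mathbb P(\text{failure})\le2Z(1/2)$. Its atoms are near-maximisers in (1) for $t=1/2$, rescaled so that $\langle\psi_k,\varphi_k\rangle=1$.*

*b) Fix $\alpha<2$, $t_0>1/2$ and $\gamma>0$. If $K\to\infty$, $S\ge K/\log^\alpha K$ and $Z(t_0)\ge K^\gamma$, then $\sup_{\mathbf\Psi}\mathbb P(\text{success})\to0$.*

The two parts of Theorem 3 match up to arbitrarily small slack in $t_0$ and $\gamma$. The range in b) includes the setting of [12], namely bounded redundancy and $S$ of order $d/\log d$.

Besides the Berry–Esseen theorem, the proofs use two known results.

**Theorem 4.** *a) ([9], [2, Chapter 4]) If $v_1,\dots,v_n$ have norm at least one in a normed space, their sum with independent random signs lies in a given open unit ball with probability at most $n^{-1/2}$.*

*b) ([3, Lemma 1]) For every matrix $\mathbf\Phi$ with $d$ rows and every $\zeta>0$ there is a diagonal matrix $W$ with entries in $[0,1]$, at most $d/\zeta$ of them different from one, such that the orthogonal projection onto the row space of $\mathbf\Phi W$ has all diagonal entries at most $\zeta$.*

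Write $L=\log S$. Constants in $O(\cdot)$ may depend on fixed parameters, and $\tilde O(\cdot)$ also hides a fixed power of $L$.

The first three derivatives of $\ell$ at $u$ are the mean, variance and third central moment of $x_1$ under its law tilted by $e^{ux_1}$. Hence

$$\ell''(0)=p,\qquad \ell''(u)\le\min(1,pe^{|u|}),\qquad|\ell'''|\le2\ell''.\tag{2}$$

The function $h$ is even and convex, with $h(0)=0$ and $h(1)=\log(2/p)$. For $|b|<1$ the number $\lambda=h'(b)$ solves $\ell'(\lambda)=b$, which gives $p\sinh|\lambda|\le|b|/(1-|b|)$. Therefore

$$\frac{b^2}2\le h(b)\le\frac{b^2}{2p(1-|b|)}.\tag{3}$$

If $|b|\le\min(1-\delta,pL^3)$ and $\beta=b/p$, then also

$$e^{|\lambda|}=\tilde O(1),\qquad|\lambda|\le|\beta|/\delta,\qquad\lambda=\beta+\tilde O(\beta^2).\tag{4}$$

Throughout we put $M=\mathbf\Psi^\star\mathbf\Phi$ and $m_k=M_{kk}$, and we call $w_k=z_k-m_kx_k$ the interference.

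*Proof:* [Theorems 3a and 2b] If all $m_k=1$ and all $|w_k|<1/2$, thresholding succeeds. For $r>0$, Markov's inequality gives

$$\mathbb P(|w_k|\ge\tfrac12)\le2\exp\Big(-\frac r2+\sum_{j\ne k}\ell(rM_{kj})\Big).$$

The supremum in (1) is positive, so its near-maximisers have $\langle\psi,\varphi_k\rangle>0$ and can be written as $r\psi_k$. A union bound gives $\inf_{\mathbf\Psi}\mathbb P(\text{failure})\le2Z(1/2)$. The infimum is attained because the probability takes finitely many values.

Now suppose that $\max_{j\ne k}|M_{kj}|=o(1/\log K)$ and let $s_k^2=\sum_{j\ne k}M_{kj}^2$. Choose $r=\min(1/(2ps_k^2),12\log K)$. Since $\ell(u)\le(1+o(1))pu^2/2$ for $u=o(1)$,

$$\mathbb P(\text{failure})\le2\sum_k\exp\Big(-\frac{1-o(1)}{8ps_k^2}\Big)+o(1).\tag{5}$$

For a unit norm tight frame $s_k^2=K/d-1$, which gives Theorem 2b. □

Both converses rest on the next proposition. It says that many cheap, weakly correlated dependencies defeat every sensing dictionary.

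**Proposition 5.** *Fix $t>1/2$ and $\delta>0$, and let $S\to\infty$. Suppose that for every set $C$ of at most $L/p$ indices there are vectors $(b^k)_{k\in N}$ and numbers $I\ge0$, $R\ge1$ such that*

1. *$\mathbf\Phi b^k=t\varphi_k$, and $b^k$ vanishes on $C\cup\{k\}$;*
2. *$\|b^k\|_\infty\le\min(1-\delta,pL^3)$, $\|b^k\|_2^2\le pL^3$ and $H(b^k)\le I$;*
3. *$\sum_kb^kb^{k\star}$ has norm at most $R$ and diagonal entries at most $pR$;*
4. *$p|N|\ge Re^IS^\delta$.*

*Then $\sup_{\mathbf\Psi}\mathbb P(\text{success})\to0$.*

Steps 1 and 2 of the proof show that a successful $M$ is well scaled. Step 3 shows that successful signals have few atoms with large interference. Step 4 shows that they have many, by Cramér tilting and a second moment argument in the spirit of Wyner's soft covering [16].

*Proof:* Suppose that along a subsequence the success probability is at least $3\eta>0$. Let $U(x)=\min_{k\in\Lambda}|z_k|$. Scale $\mathbf\Psi$ so that $1$ is a median of $U$, conditionally on success and $\Lambda\ne\emptyset$. Within this event let $\mathcal S_-=\{U\le1\}$ and $\mathcal S_+=\{U\ge1\}$. Both have probability at least $\eta$.

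*Step 1: the off-diagonal entries.* The indicators of $x_k=0$ are independent, with mean at least $1/2$. By Bessel's inequality, all but $4/\eta^2$ indices satisfy

$$\mathbb P(\mathcal S_-,\,x_k=0)\ge\eta/4.\tag{6}$$

Call these indices regular. Let $C$ be the set of $j$ for which $|M_{k(j),j}|\ge1$ for some regular $k(j)\ne j$. Let $n$ count the $j\in C$ with $x_j\ne0$ and $x_{k(j)}=0$.

On $\mathcal S_-$ we have $\max_{k\notin\Lambda}|z_k|<1$. Theorem 4a, applied in this maximum norm, gives $\mathbb P(\mathcal S_-\mid\Lambda)\le n^{-1/2}$. So $\mathbb E[n1_{\mathcal S_-}]\le\sqrt{p|C|}$. On the other hand,

$$n=p\sum_{j\in C}1_{x_{k(j)}=0}+\sum_{j\in C}(1_{x_j\ne0}-p)1_{x_{k(j)}=0}.$$

Terms $i\ne j$ of the last sum are orthogonal unless $k(i)=j$ and $k(j)=i$, so its second moment is at most $2p|C|$. By (6), $\mathbb E[n1_{\mathcal S_-}]\ge p|C|\eta/4-\sqrt{2p|C|}$. Hence $|C|=O(1/p)$.

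For regular $k$, (6) gives $\mathbb P(|w_k|<1)\ge\eta/4$. The terms of $w_k$ outside $C$ are bounded by one. By the Berry–Esseen theorem, applied conditionally on $x_C$, their total variance is bounded:

$$p\sum_{j\notin C\cup\{k\}}M_{kj}^2=O(1).\tag{7}$$

*Step 2: the diagonal entries.* We claim that only $O(1/p)$ regular $k\notin C$ have $|m_k|\le1/10$. By (7), all but $O(1/p)$ of them can be greedily arranged into disjoint pairs $\pi=\{k,j\}$ with $|M_{kj}|,|M_{jk}|\le1/10$.

Call a pair occupied if exactly one of its two coefficients is nonzero. This can happen in four equally likely ways, which we call variants. Let $\nu$ be the expected number of occupied pairs. It suffices to show $\nu=O(1)$.

The order of $|z_k|$ and $|z_j|$ is determined by the signs of the two linear forms $z_k\pm z_j$. Let $x\in\mathcal S_+$ and let $\pi$ be occupied. One form has modulus at least one, and so keeps its sign over the four variants. The other takes values $g\pm a$ when $k$ is active and $g\pm a'$ when $j$ is active. A correct order in all four variants would force $g$ to be both positive and negative. So in some variant $\pi$ is not correctly ordered.

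For a signal $x'$, let $F(x')$ be the set of occupied pairs that are not correctly ordered and have a variant in $\mathcal S_+$. The number of occupied pairs has variance at most $\nu$, so counting variants gives

$$\eta\nu-\sqrt\nu\le\sum_\pi\mathbb P(\mathcal S_+,\ \pi\text{ occupied})\le4\,\mathbb E|F|.\tag{8}$$

For a form $f$, let $\omega_f(\pi)$ be the larger modulus of its two coefficients on $\pi$. If $\pi,\pi'\in F(x')$ are distinct, changing the variant of $\pi$ corrects $\pi'$. Thus one of the forms $f$ of $\pi'$ satisfies $\omega_f(\pi)>0$ and $|f(x')|\le2\omega_f(\pi)$. Call an occupied $\pi'$ unstable if one of its forms satisfies this for at least $r$ other occupied pairs. Then $|F|$ is at most $2r$ plus the number of unstable pairs.

Condition on which pairs are occupied, and let $\omega$ be the $r$-th largest weight of $f$ among the other occupied pairs. Instability through $f$ requires $\omega>0$ and $|f|\le2\omega$. With probability $1-O(1/r)$, at least $r/4$ active coordinates have coefficients of modulus at least $\omega$. By Theorem 4a, instability therefore has probability $O(r^{-1/2})$.

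It follows that $\mathbb E|F|\le2r+O(\nu r^{-1/2})$. Taking $r$ to be a large constant in (8) proves the claim. Consequently the set $J$ of regular $k\notin C$ with $|m_k|>1/10$ omits only $O(1/p)$ indices.

*Step 3: large interference is rare on successful signals.* Fix $t'$ with $1/2<t'<\min(t,1)$ and let $E_k=\{x_k=0,\ |w_k|\ge t'|m_k|\}$. We claim that

$$\sum_{k\in J}\mathbb P(\mathcal S_-\cap E_k)=O(L/p).\tag{9}$$

Given $x\in\mathcal S_-\cap E_k$, form $x'$ by setting $x'_k=-\operatorname{sign}(m_kw_k)$. Then $\mathbb P(x')\ge\frac p2\mathbb P(x)$. With $\rho=(2t'-1)/10$,

$$|z_k(x')|=\big||w_k|-|m_k|\big|\le|w_k|-\rho<U(x)-\rho.$$

Now let $F(x')$ be the set of $k\in J$ through which $x'$ arises in this way, and let $x^k$ be the corresponding original signal. Choose $j\in F(x')$ minimising $U(x^j)$. For every other $k\in F(x')$, the atom $j$ is active in $x^k$, so

$$|z_j(x^k)|\ge U(x^k)\ge U(x^j)>|z_j(x')|+\rho.$$

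Thus $|M_{jk}|>\rho$. Hence $|F|\le1+\max_{j\in\Lambda\cap J}n_j$, where $n_j$ counts the active $k\notin C\cup\{j\}$ with $|M_{jk}|>\rho$.

By (7), $n_j$ is binomial with bounded mean, and it is independent of $x_j$. Jensen's inequality gives

$$\mathbb E|F|\le1+\log\Big(1+\mathbb E\sum_{j\in\Lambda\cap J}e^{n_j}\Big)=O(L).$$

The sum in (9) is at most $(2/p)\mathbb E|F|$, which proves the claim.

*Step 4: large interference cannot be avoided.* By Markov's inequality there is a value of $x_C$ such that, conditionally on it, $\mathbb P(\mathcal S_-)\ge\eta/2$ and (9) still holds. We condition on this value from now on. For $k\in J$ write

$$v_k=w_k/m_k=\langle a^k,x\rangle+c_k,$$

where $a^k$ vanishes on $C\cup\{k\}$ and $c_k$ is constant. We have $\|a^k\|_\infty\le10$ and $p\|a^k\|_2^2=O(1)$.

On $\mathcal S_-\cap\{x_k=0\}$ we have $|v_k|\le10$. By Bessel's inequality again, this event has probability at least $\eta/8$ for all but $O(1)$ indices $k\in J$. For these, Chebyshev's inequality gives $c_k=O(1)$.

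Take the family $(b^k)_{k\in N}$ for the set $C$. By (9) and hypothesis 4, at least half of the $k\in N$ lie in $J$ and satisfy

$$c_k=O(1),\qquad\mathbb P(\mathcal S_-\cap E_k)=O(L)\,e^{-I}S^{-\delta}.\tag{10}$$

Hypothesis 1 gives $\langle a^k,b^k\rangle=\langle\psi_k,\mathbf\Phi b^k\rangle/m_k=t$. This identity holds whatever $\mathbf\Psi$ is.

We next select nearly independent indices. Let $\beta^k=b^k/p$, and let $\xi$ be a negative power of $L$, to be fixed below. Say that $j$ disturbs $k$ if, for $u=a^k$ or $u=\beta^k$, one of

$$u_j^2,\qquad\langle b^j,u\rangle^2,\qquad p\sum_i(\beta^j_iu_i)^2$$

exceeds $\xi^2$. By hypothesis 3, each of these sums over $j$ to at most $R\|u\|_2^2=\tilde O(R/p)$. So each $k$ is disturbed by $\tilde O(R/(p\xi^2))$ indices. By Turán's theorem there is a set $A$ of indices satisfying (10), none disturbing another, with

$$1/|A|=\tilde O(\xi^{-2})\,e^{-I}S^{-\delta}.$$

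For distinct $j,k\in A$, $u\in\{a^k,\beta^k\}$ and $u'\in\{a^k,a^j,\beta^k,\beta^j\}$, Cauchy–Schwarz gives

$$p\sum_i|\beta_i^ju_iu_i'|=\tilde O(\xi).\tag{11}$$

Put $\lambda^k_i=h'(b^k_i)$. For $\sigma=\pm1$ define the probability density

$$D_{k\sigma}=\frac{1_{x_k=0}}{1-p}\prod_i\exp\big(\sigma\lambda_i^kx_i-\ell(\lambda_i^k)\big).$$

Under this density $v_k$ has mean $\sigma t+c_k$. With $T=e^IS^{\delta/2}$, set

$$V=\frac1{2|A|}\sum_{k\in A,\ \sigma=\pm1}D_{k\sigma}1_{D_{k\sigma}\le T}\,(\sigma v_k-t').$$

On $\mathcal S_-$, a summand is positive only if $E_k$ occurs, and it is then at most $10T$. So (10) gives $\mathbb E[V1_{\mathcal S_-}]\le o(1)$. We will show that $V\to t-t'>0$ in mean square, which contradicts $\mathbb P(\mathcal S_-)\ge\eta/2$.

Let $j\ne k$ be in $A$. The measure $D_{k\sigma}D_{j\tau}\,d\mathbb P$ is a multiple of a product law $\mathbb P'$. Under $\mathbb P'$ we have $x_j=x_k=0$, and each other $x_i$ is tilted by $\sigma\lambda_i^k+\tau\lambda_i^j$. By (2) and (4), for numbers $u,v$ of modulus at most twice the largest tilt,

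$$\begin{aligned}\ell(u+v)&=\ell(u)+\ell(v)+puv+\tilde O\big(p|uv|(|u|+|v|)\big),\\ \ell'(u+v)&=\ell'(u)+\ell'(v)+\tilde O(p|uv|),\\ \ell''(u+v)&=p+\tilde O\big(p(|u|+|v|)\big).\end{aligned}$$

Insert (4) and sum over the coordinates. The leading cross terms are multiples of $\langle b^j,\beta^k\rangle$ and $\langle b^j,a^k\rangle$, which have modulus at most $\xi$. The remainders are covered by (11). The coordinates $j,k$ contribute $\tilde O(\xi)$, because neither index disturbs the other. For $0\le\theta\le1$ we obtain

$$\begin{aligned}\mathbb E[D_{k\sigma}^{1+\theta}D_{j\tau}]&=e^{\tilde O(\xi)}\,\mathbb E[D_{k\sigma}^{1+\theta}],\\ \mathbb E'v_k&=\sigma t+c_k+\tilde O(\xi),\\ \operatorname{Cov}'(v_k,v_j)&=p\langle a^k,a^j\rangle+\tilde O(\xi).\end{aligned}\tag{12}$$

Fix $\xi$ so that these errors are $o(1)$. With $\theta=0$ it follows that

$$\mathbb E[D_{k\sigma}D_{j\tau}(\sigma v_k-t')(\tau v_j-t')]=(t-t'+\sigma c_k)(t-t'+\tau c_j)+\sigma\tau p\langle a^k,a^j\rangle+o(1).$$

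The average over $\sigma,\tau$ is $(t-t')^2+o(1)$. In particular, any correlation between the rows of $M$ cancels.

It remains to account for the truncation. Let $g(u)=u\ell'(u)-\ell(u)=\int_0^ur\ell''(r)\,dr$, so that $g(h'(b))=h(b)$. Convexity and (2) give

$$\ell((1+\theta)\lambda)-(1+\theta)\ell(\lambda)\le\theta g((1+\theta)\lambda)\le\theta(1+\theta)^2e^{2\theta|\lambda|}g(\lambda).$$

Take $\theta=L^{-1/2}$. Since the tilts are $O(\log L)$, we get $\mathbb ED_{k\sigma}^{1+\theta}\le2e^{\theta(1+o(1))I}$. Hypothesis 4 implies $I\le L$. By Markov's inequality and (12), the event $D_{k\sigma}>T$ has probability at most $e^{-\delta\sqrt L/4}$, both under $D_{k\sigma}\,d\mathbb P$ and under $\mathbb P'$.

Under these laws $v_k$ has fourth moment $\tilde O(1)$. So truncation changes the means and cross moments by $o(1)$. The terms with $j=k$ contribute $\tilde O(T/|A|)=o(1)$ to $\mathbb EV^2$. Hence $\mathbb EV\to t-t'$ and $\mathbb EV^2\to(t-t')^2$, as required. □

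For Theorem 2 the dependencies come from least squares.

*Proof:* [Theorem 2a] Passing to subsequences, assume that $p$ converges and $d/K\to r\in[0,1)$. Note that $d/K\le8p\log d$ and $\log d\le(1+o(1))L$. Let $t\in(1/2,3/5]$ be close to $1/2$, and let $\varepsilon'>0$ be small. Given $C$, delete its $o(K)$ atoms.

*Case $r>0$.* Here $1/p=O(L)$. Let $P$ be the projection onto the row space of the remaining dictionary, and let $Q=\mathrm{Id}-P$. Since $\operatorname{tr}P\le d$, a fixed positive fraction of the indices satisfy $Q_{kk}\ge q:=1-(1+\varepsilon')r>0$. Call them candidates.

From a candidate $k$ draw an arrow to $i$ if $|Q_{ik}|>\frac32Q_{kk}$. Then $Q_{ii}\ge Q_{ik}^2/Q_{kk}>\frac94Q_{kk}$. So $i$ is a candidate, and directed paths have bounded length. Each $i$ receives at most $q^{-2}$ arrows, because $\sum_kQ_{ik}^2\le1$. Therefore the set $N$ of candidates with no outgoing arrow has size proportional to $K$.

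For $k\in N$ put $b_i^k=-tQ_{ik}/Q_{kk}$ for $i\ne k$. Then $\|b^k\|_\infty\le9/10$, and hypotheses 1 and 3 hold with $R=O(1/p)$.

*Case $r=0$.* Apply Theorem 4b with $\zeta=\frac dK\min(\log d,\sqrt{K/d})$, and call the resulting projection $P$. Only $o(K)$ weights differ from one. So the set $N$ of indices with $W_{kk}=1$ and $P_{kk}\le(1+\varepsilon')d/K$ has size proportional to $K$.

Put $b_i^k=tW_{ii}P_{ik}/(1-P_{kk})$ for $i\ne k$. Both $\|b^k\|_\infty$ and $\sum_k(b_i^k)^2$ are at most $\zeta$, where $\zeta\to0$ and $\zeta=O(pL^2)$. Hypotheses 1 and 3 hold with $R=O(L^2)$.

In both cases $\|b^k\|_2^2\le t^2P_{kk}/(1-P_{kk})$. The assumption on $S$ says that $d/(K-d)\le8p\log d/(1+\varepsilon)$. So for suitable $t,\varepsilon'$ and a small $\delta>0$,

$$\|b^k\|_2^2/(2p)\le(1-3\delta)L.$$

If $p\to0$, then $h(b)\le(1+o(1))b^2/(2p)$ on $[-1,1]$. This follows from (3) for $|b|\le2p\log(2/p)$, and from $h(b)\le|b|\log(2/p)$ otherwise. If $p$ has a positive limit, (3) gives $H(b^k)=O(1)$.

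Either way, hypothesis 2 holds with $I=(1-2\delta)L$. Hypothesis 4 holds because $p|N|$ is proportional to $S$. Proposition 5 applies. □

For Theorem 3 the minimisers in (1) may be strongly correlated. We remove their common part with a spectral filter that varies slowly enough to preserve their entropy.

*Proof:* [Theorem 3b] Fix $\kappa>0$ and $t$ with $1/2<t<t_1:=(1-\kappa)t_0$. Put $\delta=\min(\gamma/10,\kappa/2)$.

Indices with $I_k(t_0)>\log K$ contribute at most one to $Z(t_0)$. Group the others by $\lceil I_k(t_0)\rceil$. This yields $I_0\le2L$ and $n\ge e^{I_0}S^{5\delta}$ indices with $I_k(t_0)\le I_0$.

Let $B$ be the $K\times n$ matrix of their minimisers, multiplied by $1-\kappa$. Let $E$ contain the corresponding coordinate vectors. Then $\mathbf\Phi(B-t_1E)=0$. By (3), each column of $B$ has squared norm at most $4L$.

Let $f(s)=1$ for $s\le S^\delta$ and $f(s)=0$ for $s\ge S^{2\delta}$, with $f$ linear in $\log s$ in between. Put $F=f(B^\star B)$. Given $C$, let $\Pi$ be the projection onto the span of the rows of $(B-t_1E)F$ indexed by $C$. Set

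$$G=(B-t_1E)F(\mathrm{Id}-\Pi).$$

Then $\mathbf\Phi G=0$, the rows of $G$ in $C$ vanish, and $\|G\|\le\|(B-t_1E)F\|\le S^\delta+t_1$. The matrix $\mathrm{Id}-F$ has rank at most $4nLS^{-\delta}$, and $\Pi$ has rank at most $L^3$. Hence

$$\|G-BF+t_1E\|_F^2=\tilde O(nS^{-\delta}).\tag{13}$$

We analyse $BF$ row by row. Let $B_i$ be row $i$ of $B$ and $u_i=\|B_i\|_2^2$. Let $\nu_i$ be the spectral measure of $BB^\star$ at the $i$-th coordinate vector. It is a probability measure with mean $u_i$, and for every function $g$,

$$\|B_i\,g(B^\star B)\|_2^2=\int s\,g(s)^2\,d\nu_i(s).$$

Let $\Gamma$ be a large fixed power of $L$. Define $f_i(s)=f(u_i)$ for $s\le\Gamma u_i$, and $f_i(s)=f(s)$ otherwise. Let $X$ have rows $f(u_i)B_i$ and let $Y$ have rows $B_if_i(B^\star B)$. We need three estimates.

- Since $0\le f_i\le f(u_i)$, we have $\|Y\|_F\le\|X\|_F$.
- The entry $Y_{ik}-X_{ik}$ is the $i$-th coordinate of $(f_i-f(u_i))(BB^\star)$ applied to column $k$ of $B$. As $\nu_i(s>\Gamma u_i)\le1/\Gamma$, its modulus is at most $\sqrt{4L/\Gamma}$.
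- On $[u_i/\Gamma,\Gamma u_i]$ we have $|f-f_i|\le\log\Gamma/(\delta L)$. Smaller $s$ contribute at most $u_i/\Gamma$ to the integral. So $\|BF-Y\|_F^2=O(n\log^2L/L)$.

The third estimate and (13) give

$$G=Y-t_1E+\Delta,\qquad\|\Delta\|_F^2=O(n\log^2L/L).$$

Since $1/p=\tilde O(1)$, (4) shows that $h(b)-b^2/(2p)$ has derivative $\tilde O(b^2)$ on $|b|\le1-\delta$. The first two estimates then imply

$$\sum_{i,k}h(Y_{ik})\le\sum_{i,k}h(X_{ik})+\frac{\|Y\|_F^2-\|X\|_F^2}{2p}+\tilde O(n\Gamma^{-1/2})\le n(I_0+o(1)).$$

By Markov's inequality, a fixed positive fraction of the columns satisfy both

$$H(Y^k)\le I_0+\delta L/2,\qquad\|\Delta^k\|_2^2\le\log^3L/L.$$

Let $N$ index these columns. For $k\in N$, the $k$-th entry of $G^k$ is $-t_1+o(1)$, because $X_{kk}=0$. Replace that entry by zero and rescale, to obtain $b^k$ with $\mathbf\Phi b^k=t\varphi_k$. The scaling factor is at most $1-\kappa'$ for a fixed $\kappa'>0$. By convexity and (3),

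$$H(b^k)\le H(Y^k)+\kappa'H(\Delta^k/\kappa')\le I_0+\frac{\delta L}2+O\Big(\frac{\log^3L}{pL}\Big).$$

The last term is $o(L)$ because $\alpha<2$. So hypotheses 1 and 2 of Proposition 5 hold with $I=I_0+\delta L$. The bound on $\|G\|$ gives hypothesis 3 with $R=O(S^{2\delta}/p)$, and $n\ge e^{I_0}S^{5\delta}$ gives hypothesis 4. □

The sufficient conditions compared in [12] suggested that thresholding and Basis Pursuit perform similarly for coefficients of equal size. Theorem 2 shows that, at fixed redundancy, their best achievable sparsity levels differ by a factor of order $\log d$. No choice of dictionary or sensing dictionary closes this gap.

## III. Examples and Applications

### A. The Dirac–DCT Experiment

The union of the Dirac and DCT bases is a tight frame with $K=2d$ and coherence $O(d^{-1/2})$. By Theorem 2, thresholding has a sharp transition at

$$\frac Sd\sim\frac{1/4}{\log K}.$$

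The curve fitted to the simulations in [12] has constant $0.3$, while the constant proved there is about $1/128$. The asymptotic value is $1/4$, and no pair of dictionaries of redundancy two does better.

### B. When the Frobenius Design Is Optimal

Let $P=\mathbf\Phi^\dagger\mathbf\Phi$. The Frobenius-optimal sensing dictionary $\mathbf\Psi_0$ has $M_{kj}=P_{kj}/P_{kk}$ and $s_k^2=1/P_{kk}-1$.

**Corollary 6.** *Let $K\to\infty$ with $S$ in the range of Theorem 3b, and assume $\max_{j\ne k}|P_{kj}|/P_{kk}=o(1/\log K)$. Fix $\varepsilon,\gamma>0$.*

*a) If $\sum_ke^{-(1-\varepsilon)/(8ps_k^2)}\to0$, then $\mathbf\Psi_0$ succeeds with probability tending to one.*

*b) If $\sum_ke^{-(1+\varepsilon)/(8ps_k^2)}\ge K^\gamma$, then every sensing dictionary fails with probability tending to one.*

*Proof:* Part a) is (5). For b), only indices with $1/(8ps_k^2)\le\log K$ matter. For these, the vector with entries $b_j=tM_{kj}/s_k^2$, $j\ne k$, is feasible in (1), and its entries are $o(1)$. By (3), $I_k(t)\le(1+o(1))t^2/(2ps_k^2)$. Apply Theorem 3b with $1<4t_0^2<1+\varepsilon$. □

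Without incoherence, $\mathbf\Psi_0$ can be far from optimal. Let $f_1,\dots,f_n$ be a unit norm tight frame in $\mathbb R^{n/4}$ of coherence $o(1/\log n)$, for instance a union of four random orthonormal bases. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. The $K=2n$ atoms

$$\varphi_{i,\pm}=(2e_i,\pm f_i)/\sqrt5$$

form a unit norm tight frame, so $\mathbf\Psi_0=\mathbf\Phi$. Two atoms with the same $i$ have inner product $3/5$.

Suppose $\sqrt K\ll S\ll K/\log K$. The Chernoff bound used for (5) shows that, with high probability, the interference from other pairs is uniformly $o(1)$. Some pair is active with opposite signs, and its responses have size $2/5+o(1)$. Some other pair has exactly one active atom, and the response of its inactive partner has size $3/5+o(1)$. So $\mathbf\Psi_0$ fails.

In contrast, the choice $\psi_{i,\pm}=\frac{\sqrt5}4(e_i,\pm2f_i)$ has $m_k=1$, no interference within pairs, and $s_k^2=3/2$. By (5), it succeeds up to $S=(1-\varepsilon)K/(12\log K)$.

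### C. Coherent Dictionaries

With the sensing dictionary of Theorem 3a, incoherence can be replaced by the conditioning of small sets of atoms.

**Corollary 7.** *If every set of at most $m$ atoms has least singular value at least $\kappa$, there is a sensing dictionary with*

$$\mathbb P(\text{failure})\le2K\exp\Big(-\min\Big\{\frac{mS}K,\ \frac{\kappa^2K}{16S\|\mathbf\Phi\|^2}\Big\}\Big).$$

*Proof:* Since $\ell(u)\le pu^2$ for $|u|\le1$, we have $h(b)\ge\min(b^2/(4p),p)$. Let $b$ be feasible in (1) for $t=1/2$, with $H(b)<pm$. Split $b=b'+b''$, where $b'$ contains the entries of modulus above $2p$. Then $b'$ has fewer than $m$ nonzero entries, and $\|b''\|_2^2\le4pH(b)$. Hence

$$\kappa/2\le\|\varphi_k/2-\mathbf\Phi b'\|_2=\|\mathbf\Phi b''\|_2\le2\|\mathbf\Phi\|\sqrt{pH(b)}.$$

This bounds $I_k(1/2)$ from below, and Theorem 3a applies. □

Consider a unit norm tight frame of bounded redundancy, and fix $\kappa$. Conditioning on sets of $O(\log^2K)$ atoms then suffices for recovery at $S=\kappa^2d/(32\log K)$, even if the coherence is close to one.

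Two questions remain open. For polynomial redundancy, Theorem 2a and (5) determine the capacity only up to a constant factor. We also do not know whether Theorem 3b holds for $S\le K/\log^2K$.
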